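# Sharp bounds on randomization for discounted cost constrained Markov decision processes with a linear temporal difference critic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite discounted Markov decision process with $N$ inequality constraints has an optimal stationary policy with at most $N$ randomizations. We ask what happens to this bound when the costs are replaced by the limiting estimates of an on-policy linear temporal difference (TD) critic, as they are in simultaneous perturbation actor–critic algorithms. We consider irreducible models with $n$ states, $K$ linearly independent features and real-valued costs. For TD(0), we determine the worst case number of randomizations for every feature matrix. It is $N$ if the matrix has exactly $K$ nonzero rows, and $N+K-1$ otherwise. For TD($\lambda$) with $0<\lambda\le1$, the number is at most $N+K+n-1$, and this value is attained by suitable features for every $K<n$. When $K\ge2$, every matrix with more than $K$ nonzero rows requires at least $N+n-2$ randomizations in the worst case for such $\lambda$. For every $\lambda$, these matrices also admit problems with a Lagrangian duality gap.

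*Keywords:* Constrained Markov decision processes; Discounted cost; Function approximation; Temporal difference learning; Limited randomization

## 1. Introduction

This article concerns the structure of optimal policies in a constrained Markov decision process (C-MDP) whose costs are evaluated by a critic with linear function approximation. Under exact evaluation the structure is well understood. The problem is a linear program, it has no duality gap, and $N$ constraints call for at most $N$ randomizations. See Altman [1, Theorem 3.8], Feinberg and Shwartz [2], and, for average costs, Ross [3].

Bhatnagar [4] recalls this bound and then develops an actor–critic algorithm for the discounted C-MDP with features. Its actor forms simultaneous perturbation gradient estimates from the output of a temporal difference (TD) critic. Prashanth and Ghavamzadeh [5] use the same design for variance constraints. Such an actor sees a policy only through the critic's estimate of its cost. This estimate depends on the stationary distribution of the policy, since that distribution determines where the critic is accurate. The actor may therefore gain by randomizing for no other reason than to alter the critic's data. We ask how many randomizations this can require.

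For TD(0) the answer is independent of the number of states and is all or nothing. A lookup table on a subset of the states needs no additional randomization. Every other choice of $K$ features needs exactly $K-1$ more in the worst case, even if it merely merges two states. With eligibility traces, the sharp bound increases by the number of states, however small the trace parameter is.

Our upper bounds come from fixing the solution of the adjoint TD equation, after which the problem becomes linear. The adjoint representation of linear TD estimates is known from off-policy evaluation [6,7], and the final step is the count of basic variables used in [1,3]. The bound also resembles Elfving's theorem [8] that $K$ design points suffice for optimally estimating one linear functional in a regression with $K$ parameters. The lower bounds are the main part of the work. They use rarely visited states to make the estimate curve in as many directions as the upper bounds permit.

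Other sources of randomization have been studied. Montúfar and Rauh [9] bound it for memoryless policies under partial observation, where the policy cannot distinguish states but is evaluated exactly. Here the policy sees the state and only the critic is restricted. De Farias and Van Roy [10] use randomized action selection to obtain fixed points of approximate value iteration, which is a consistency question and not an optimization of the estimate. We know of no earlier limited randomization theorem for costs evaluated by a TD critic.

Section 2 formulates the problem and Section 3 states the results. The proofs are in Section 4, and Section 5 concludes.

## 2. The framework and problem formulation

Let $S$ be a set of $n$ states, with finite action sets $A(i)$, transition probabilities $p(i,a,j)$, initial distribution $\beta$ and discount factor $\gamma\in(0,1)$. A stationary randomized policy (SRP) $\pi$ has transition matrix $P=P_\pi$. For a real single-stage cost $g$, put $g_\pi(i)=\sum_a\pi(i,a)g(i,a)$. We write $e_i$ for the unit vector at state $i$. As in [4], we require the following.

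**Assumption 1.** $P_\pi$ is irreducible for every SRP $\pi$.

Let $d$ be a positive invariant measure of $P$ and let $D=\operatorname{diag}(d)$. We shall normalize $d$ as convenient. Let $\Phi$ be an $n\times K$ matrix of rank $K$, with rows $\phi(i)^\top$ and column space $F$. Fix $\lambda\in[0,1]$ and put $\kappa=\gamma\lambda$. The limit of the on-policy TD($\lambda$) critic [11] is the vector $V\in F$ satisfying

$$\Phi^\top D(I-\kappa P)^{-1}\big(g_\pi-(I-\gamma P)V\big)=0. \tag{1}$$

It is unique because

$$M=\Phi^\top D(I-\kappa P)^{-1}(I-\gamma P)\Phi$$

satisfies $w^\top Mw>0$ for $w\neq0$. Indeed, $(I-\kappa P)^{-1}(I-\gamma P)=I-(\gamma-\kappa)(I-\kappa P)^{-1}P$, and the last term has $L^2(d)$ norm at most $(\gamma-\kappa)/(1-\kappa)<1$.

The critic's estimate of the discounted cost is $\hat J_g(\pi)=\beta^\top V$. We study the problem

$$\min_\pi \hat J_c(\pi)\quad\text{subject to}\quad \hat J_{g_k}(\pi)\le\alpha_k,\qquad k=1,\dots,N, \tag{2}$$

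over all SRPs. By continuity, a minimum exists whenever (2) is feasible. For $K=n$ this is the ordinary C-MDP.

The number of randomizations of $\pi$ is

$$r(\pi)=\sum_{i\in S}\big(|\{a:\pi(i,a)>0\}|-1\big).$$

For fixed $\gamma$, let $R_\lambda(\Phi,N)$ be the least integer $r$ such that every feasible problem (2) has an optimal SRP with $r(\pi)\le r$. The action sets, costs, thresholds and $\beta$ are arbitrary, as are the transitions, subject to Assumption 1.

We call $\Phi$ a *table* if it has exactly $K$ nonzero rows. Equivalently, $F$ consists of all vectors that vanish outside some set of $K$ states.

**Example.** Take $S=\{0,1,2\}$, features $e_0+e_2$ and $e_1$, and $\gamma=1/2$, $\lambda=0$, $\beta=e_0$, $N=0$. States 0 and 2 lead to state 1, at costs 0 and 6. State 1 has two actions, with transition rows $(\frac16,\frac23,\frac16)$ and $(\frac56,0,\frac16)$ and costs 1 and 5. Let $u\in[\frac13,1]$ be the probability of leaving state 1. Then $d=(u-\frac16,1,\frac16)$, and (1) gives

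$$\hat J_c=4+\frac{2(2u-1)^2}{u(2+u)}.$$

Although there is no constraint, the only optimal policy randomizes.

## 3. The randomization bounds

The following statements hold for every $\gamma\in(0,1)$ and $N\ge0$.

**Theorem 1.** *For every $\Phi$ of rank $K$,*

$$R_0(\Phi,N)=\begin{cases}N,&\text{if $\Phi$ is a table},\\ N+K-1,&\text{otherwise}.\end{cases}$$

**Theorem 2.** *Let $0<\lambda\le1$.*

1. *For every $\Phi$, $R_\lambda(\Phi,N)\le N+K+n-1$. For a table, $R_\lambda(\Phi,N)=N$.*
2. *If $K\ge2$ and $\Phi$ is not a table, then $R_\lambda(\Phi,N)\ge N+n-2$.*
3. *For every $1\le K<n$, the equality $R_\lambda(\Phi,N)=N+K+n-1$ holds on a nonempty open set of $n\times K$ matrices. For $K=1$ it holds for every positive nonconstant feature.*

Since the algorithm of [4] is based on the Lagrangian, we also compare the value of (2) with the dual value

$$\sup_{\zeta\ge0}\ \min_\pi\Big[\hat J_c(\pi)+\sum_k\zeta_k\big(\hat J_{g_k}(\pi)-\alpha_k\big)\Big]. \tag{3}$$

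**Theorem 3.** *If $\Phi$ is a table, or if $K=1$ and $\lambda=0$, the two values agree for every feasible problem. If $K\ge2$ and $\Phi$ is not a table, then for every $\lambda\in[0,1]$ there is a strictly feasible problem with one constraint whose dual value is strictly smaller than its optimal value.*

**Remark 1.** Positive costs and thresholds suffice for all the examples whenever $F$ contains a vector $f$ with $\gamma\max f<\min f$, for instance a constant. Adding a large multiple $t$ of the positive cost $f(i)-\gamma\sum_jp(i,a,j)f(j)$ adds $tf$ to $V$ in (1). It therefore shifts the estimate by $t\beta^\top f$, which does not depend on the policy.

## 4. Analysis

### 4.1. The adjoint equations and the upper bounds

**Lemma 1.** *For each SRP there is a unique pair $(y,h)\in\mathbb R^n\times F$ such that*

$$y=\kappa P^\top y+Dh, \tag{4}$$

$$f^\top(y-\gamma P^\top y-\beta)=0\quad\text{for all }f\in F. \tag{5}$$

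*The vector $y$ does not depend on the normalization of $d$, and*

$$\hat J_g(\pi)=\sum_{i,a}y(i)\pi(i,a)g(i,a). \tag{6}$$

**Proof.** Write $h=\Phi z$. Equation (4) gives $y=(I-\kappa P^\top)^{-1}D\Phi z$, and (5) becomes $M^\top z=\Phi^\top\beta$. This has a unique solution, and rescaling $d$ leaves $y$ unchanged. If $V=\Phi w$ solves (1), then

$$\beta^\top V=z^\top Mw=z^\top\Phi^\top D(I-\kappa P)^{-1}g_\pi=y^\top g_\pi.\qquad\square$$

**Proposition 1.** *We have $R_0(\Phi,N)\le N+K-1$ and $R_\lambda(\Phi,N)\le N+K+n-1$. For a table, $R_\lambda(\Phi,N)\le N$ for every $\lambda$.*

**Proof.** If $\Phi^\top\beta=0$, all estimates vanish and a deterministic policy is optimal. Otherwise, take an optimal $\pi^*$ with associated $d^*,y^*,h^*$, and put $\rho(i)=y^*(i)/d^*(i)$. For $\nu=(\nu(i,a))\ge0$, write $\nu(i)=\sum_a\nu(i,a)$. Let $Q$ be the set of all $\nu\ge0$ satisfying

$$\nu(j)=\sum_{i,a}\nu(i,a)p(i,a,j),\qquad j\in S, \tag{7}$$

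$$\big(\rho(j)-h^*(j)\big)\nu(j)=\kappa\sum_{i,a}\rho(i)\nu(i,a)p(i,a,j),\qquad j\in S, \tag{8}$$

$$\sum_{i,a}\rho(i)\nu(i,a)\Big(\phi(i)-\gamma\sum_jp(i,a,j)\phi(j)\Big)=\Phi^\top\beta. \tag{9}$$

The point $\nu^*(i,a)=d^*(i)\pi^*(i,a)$ belongs to $Q$.

Given $\nu\in Q$, choose an SRP $\pi_\nu$ with $\nu(i,a)=\nu(i)\pi_\nu(i,a)$. By (9), $\nu\neq0$. By (7) and Assumption 1, $d(i)=\nu(i)$ is then a strictly positive invariant measure for $\pi_\nu$. Equations (8) and (9) say that $y(i)=\rho(i)\nu(i)$ and $h=h^*$ solve (4) and (5) for this policy. Hence

$$\hat J_g(\pi_\nu)=\sum_{i,a}\rho(i)\nu(i,a)g(i,a)$$

is linear on $Q$.

The restriction of (2) to $Q$ is thus a linear program for which $\nu^*$ is optimal. Add $N$ slack variables and take a basic optimal solution $\nu$. The equations (7) have rank at most $n-1$, so $\nu$ has at most $(n-1)+n+K+N$ positive entries. For $\lambda=0$ we have $\rho=h^*$, so (8) is void and the count drops by $n$. Finally, $r(\pi_\nu)$ is the number of positive entries minus $n$. This proves the first two bounds.

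Now let $\Phi$ be a table on the set $B$. Put $\gamma_j=\gamma$ for $j\in B$ and $\gamma_j=\kappa$ otherwise. By (5) on $B$ and (4) off $B$,

$$y(j)=\beta(j)1_B(j)+\gamma_j(P^\top y)(j).$$

This system has a unique solution, which is nonnegative. Consequently $x(i,a)=y(i)\pi(i,a)$ ranges over all nonnegative solutions of

$$\sum_ax(j,a)=\beta(j)1_B(j)+\gamma_j\sum_{i,a}x(i,a)p(i,a,j),\qquad j\in S,$$

and (2) is a linear program in $x$. Take a basic optimal solution. If $\sum_ax(j,a)=0$, equation $j$ has zero coefficients on the support of $x$. The support size therefore exceeds the number of states with positive mass by at most $N$. Acting deterministically at the other states gives $r(\pi)\le N$. $\square$

**Remark 2.** The first two bounds also hold for every strict local minimizer $\pi^*$ of (2). The map $\nu\mapsto\pi_\nu$ is continuous on $Q$, and it is injective because (9) fixes the scale. Thus $\nu^*$ is a strict local minimizer of a linear program, and hence is basic.

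### 4.2. A reduction for the lower bounds

An *affine model of dimension $m$* consists of the following data.

- A product $\Theta=\prod_i\Theta_i$ of full-dimensional simplices $\Theta_i\subset\mathbb R^{m_i}$, where $m_i\ge0$ and $\sum_im_i=m$.
- Irreducible stochastic matrices $P_\theta$ and cost vectors $c_\theta$, for $\theta\in\Theta$, such that row $i$ of $P_\theta$ and the entry $c_\theta(i)$ are affine functions of $\theta_i$.
- A nonzero vector $\beta\ge0$. Normalizing it only rescales $y$ and $\hat J$.

Taking the vertices of $\Theta_i$ as the actions at state $i$ identifies $\Theta$ with the set of SRPs of an MDP.

**Lemma 2.** *Suppose that, in an affine model of dimension $m$, all minimizers of $\hat J_c$ are interior to $\Theta$. Suppose also that some state $0$ has $y_\theta(0)\ne0$ throughout $\Theta$. Then $R_\lambda(\Phi,N)\ge N+m$ for every $N$.*

**Proof.** The sign $\sigma$ of $y_\theta(0)$ is constant. Fix an action $a_0$ at state 0. The set of minimizers is compact and interior, so there is $\delta>0$ such that $\sigma y(0)\pi(0,a_0)>N\delta$ on this set.

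Add actions $a_1,\dots,a_N$ at state 0, each with the transition law of $a_0$ and cost $c(0,a_0)+\sigma$. Let $g_k=-\sigma1_{\{(0,a_k)\}}$ and $\alpha_k=-\delta$. With $x_k=\sigma y(0)\pi(0,a_k)$, the constraints read $x_k\ge\delta$.

Let $\bar\pi$ be obtained from $\pi$ by merging the new actions with $a_0$. By (6), the new objective is

$$\hat J_c(\bar\pi)+\sum_kx_k\ \ge\ \min_\Theta\hat J_c+N\delta .$$

Equality is attainable. It forces $\bar\pi$ to be a minimizer and each $x_k$ to equal $\delta$. Every optimal policy therefore uses every action, including $a_0$, and has $N+m$ randomizations. $\square$

A model with $m=0$ and $\Phi^\top\beta\neq0$ has $y\ne0$ by (5). Hence $R_\lambda(\Phi,N)\ge N$ for every $\Phi$.

### 4.3. Arbitrary features

**Proposition 2.** *Suppose that $K\ge2$ and $\Phi$ is not a table. Then $R_0(\Phi,N)\ge N+K-1$, and $R_\lambda(\Phi,N)\ge N+n-2$ for $\lambda>0$.*

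**Proof.** *Step 1: the model.* Choose a set $B=\{0,\dots,K-1\}$ of states with independent rows. Change the basis of $F$ so that these rows form the identity matrix. Some $v\notin B$ has a nonzero row, and after relabelling $B$ its coordinate $\phi_0(v)$ is nonzero. Put

$$L=B\setminus\{0\},\qquad E=S\setminus(B\cup\{v\}),\qquad\beta=e_0.$$

Fix $s\in(0,1/K)$ and let $\eta>0$ be small. The transitions are as follows, with the remaining probability on self-loops.

- State 0 moves to each $i\in L$ with probability $s$, and to each $j\in E$ with probability $\eta$.
- A state $i\in L$ moves to 0 with probability $p_i$, and to $v$ with probability $\eta^2$.
- A state $j\in E$ moves to 0 with probability $p_j$, and to $v$ with probability $\eta$.
- State $v$ moves to 0 with probability one.

The chain is irreducible. The controlled parameters are $p_i$, $i\in C$, where $C=L$ if $\lambda=0$ and $C=L\cup E$ if $\lambda>0$. The others equal $1/2$. We use the coordinates

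$$t_i=\frac{\gamma p_i}{1-\gamma+\gamma p_i}\quad(i\in L),\qquad t_j=\frac{\kappa p_j}{1-\kappa+\kappa p_j}\quad(j\in C\cap E).$$

For $i\in C$, $1/p_i$ is a positive multiple of $1/t_i-1$.

*Step 2: the limit $\eta\to0$.* All limits below are uniform for $p$ in compact subsets of $(0,1)^C$. With $d(0)=1$, we have $d(i)=s/(p_i+\eta^2)$ on $L$ and $d(j)=\eta/(p_j+\eta)$ on $E$. Thus

$$\frac{d(v)}{\eta^2}\to\sum_{i\in L}\frac{s}{p_i}+\sum_{j\in E}\frac1{p_j}=:T(t)=a_*+\sum_{i\in C}\frac{a_i}{t_i},$$

where $a_*$ and the $a_i>0$ are constants.

At $\eta=0$, the set $B$ is closed and supports $d$. The matrix $M$ is then that of a full table on $B$ and is invertible. Hence $(y,h)$ extends continuously to $\eta=0$. There $y$ is supported on $B$, and (4) and (5) give

$$y=\gamma P^\top y+e_0,\qquad Dh=(1-\lambda)y+\lambda e_0.$$

Write $Y$ for the limiting value of $y(0)$. Solving these equations yields

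$$\frac1Y=1-\gamma+\gamma s\sum_{i\in L}(1-t_i),\qquad p_iy(i)=sYt_i\quad(i\in L),$$

$$h(0)=Y\Big(1-\kappa+\kappa s\sum_{i\in L}(1-t_i)\Big),\qquad h(i)=(1-\lambda)Yt_i\quad(i\in L).$$

In particular, $Y\ge1$. Since $h\in F$, every state $j$ has $h(j)=YH_j(t)$, where $H_j$ is affine in $(t_i)_{i\in L}$ and

$$H_j(0)=\phi_0(j)\big(1-\kappa+\kappa s(K-1)\big).$$

Thus $H_v(0)\ne0$. If $\lambda>0$, choose $s$ so that $H_j(0)\ne1-\kappa$ for all $j\in E$. This excludes only finitely many values.

For $j\in C\cap E$, equation (4) reads

$$\big(1-\kappa+\kappa(p_j+\eta)\big)y(j)=\kappa\eta\,y(0)+d(j)h(j).$$

It follows that

$$\frac{p_jy(j)}\eta\to Y\psi_j(t),\qquad\psi_j(t):=t_j+\frac{(1-t_j)H_j(t)}{1-\kappa}.$$

Put $\psi_i(t)=t_i$ for $i\in L$. The polynomial map $\psi=(\psi_i)_{i\in C}$ has a triangular Jacobian, which is invertible at $t=0$ by the choice of $s$.

*Step 3: the cost.* The following cost vectors are affine in the required sense. Their estimates have the limits shown.

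| Cost vector | Limit of $\hat J$ |
|---|---|
| $e_0$ | $Y$ |
| $p_ie_i/s$, for $i\in L$ | $Y\psi_i$ |
| $p_je_j/\eta$, for $j\in C\cap E$ | $Y\psi_j$ |
| $\eta^{-2}(I-\kappa P)e_v$ | $YTH_v$ |

The last line uses $y^\top(I-\kappa P)e_v=d(v)h(v)$, which is (4). Taking linear combinations, we can realize as a limit any function $Y\Psi$ with

$$\Psi=G+b^\top\psi+b_0,\qquad G=TH_v/H_v(0).$$

At the point $t^*=(\tau,\dots,\tau)$, as $\tau\downarrow0$,

$$\nabla G=O(\tau^{-2}),\qquad\nabla^2G=2\tau^{-3}\operatorname{diag}(a_i)+O(\tau^{-2}).$$

Choose $b$ and $b_0$ so that $\Psi(t^*)=0$ and $\nabla\Psi(t^*)=0$. The Jacobian of $\psi$ has a bounded inverse near zero, so $b=O(\tau^{-2})$. Hence

$$\nabla^2\Psi(t^*)=2\tau^{-3}\operatorname{diag}(a_i)+O(\tau^{-2}),$$

which is positive definite for small $\tau$.

Fix such a $\tau$. Let $\Theta$ be a small box around the corresponding $p^*$, on which $\Psi>0$ except at $p^*$. Since $\hat J_c\to Y\Psi$ uniformly on $\Theta$, all minimizers are interior for small $\eta$. Also $y(0)>0$ for small $\eta$. Lemma 2 applies with $m=|C|$, which is $K-1$ for $\lambda=0$ and $n-2$ for $\lambda>0$. $\square$

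Propositions 1 and 2, together with $R_\lambda\ge N$, prove Theorem 1 and parts 1 and 2 of Theorem 2.

### 4.4. Sharpness with eligibility traces

We first treat one feature and then add the remaining features by a perturbation.

**Proposition 3.** *Let $\lambda>0$, and let the single feature $\phi$ be positive and nonconstant. There is an affine model with $\beta=e_0$ and one parameter per state such that $y>0$ throughout, and $\hat J_c$ has a unique minimizer $p^*$, which is interior. At $p^*$, the vector*

$$U=(I-\kappa P)^{-1}\big(c-(I-\gamma P)V\big) \tag{10}$$

*has no zero entry.*

**Proof.** Let $\Delta$ be the Laplacian of the complete graph on $S$ with positive symmetric weights. Choose the weights so that $\ell=\Delta\phi$ has no zero entry. This is possible because each $\ell_i$ is a nonzero linear form in the weights. For $p\in[\frac12,2]^n$ and small $\varepsilon>0$, put $\varepsilon'=\kappa\varepsilon/(1-\kappa)$ and

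$$P=I-\varepsilon\operatorname{diag}(p)\Delta,\qquad c(i)=-\frac{p_i\ell_i}{\phi(i)}+\varepsilon'(1-2p_i)\frac{\ell_i^2}{\phi(i)^2}.$$

The chain is reversible with $d(i)=1/p_i$. Thus

$$y=zD(I-\kappa P)^{-1}\phi,\qquad z=\phi(0)/M>0,$$

and in particular $y>0$. Moreover,

$$(1-\kappa)\big((I-\kappa P)^{-1}\phi\big)(i)=\phi(i)-\varepsilon'p_i\ell_i+O(\varepsilon^2).$$

Using $\sum_i\ell_i=0$ in (6), we get

$$\hat J_c=\frac{z\varepsilon'}{1-\kappa}\sum_i\frac{\ell_i^2}{\phi(i)}\Big(p_i+\frac1{p_i}-2\Big)+O(\varepsilon^2).$$

All these functions are smooth in $(\varepsilon,p)$ up to $\varepsilon=0$, and $z$ remains positive there. Thus $\hat J_c/\varepsilon'$ converges in $C^2$ to a nonnegative function whose only zero is $p=(1,\dots,1)$. The Hessian at that point is positive definite. For small $\varepsilon$ there is therefore a unique minimizer $p^*$, and it tends to $(1,\dots,1)$.

Finally, $V=\hat J_c\,\phi/\phi(0)\to0$. At $p^*$ this gives $U(i)\to-\ell_i/((1-\kappa)\phi(i))\neq0$. $\square$

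**Proposition 4.** *Let $\lambda>0$ and $1\le K<n$. For some $n\times K$ matrix $\Phi$ of rank $K$, there is an affine model of dimension $n+K-1$ satisfying the hypotheses of Lemma 2.*

**Proof.** The case $K=1$ is Proposition 3, so let $K\ge2$.

*Step 1: the model.* Split $S$ into a set $O$ of $n-K+1\ge2$ states, containing 0, and a set $L$ of $K-1$ states. On $O$ fix a model from Proposition 3, with $\varepsilon$ small enough that its self-loop probabilities are positive. Denote its matrix, cost and objective by $P^\circ$, $c^\circ$ and $J^\circ(p)$. Let $V$ and $U$ be its vectors from (1) and (10).

By (1), the entrywise product $\phi U$ has stationary mean zero. There is therefore a unique $W$ with

$$(I-P^\circ)W=\phi U,\qquad W(0)=0.$$

The vectors $V,U,W$ are continuous in $p$. At $p^*$ we have $U\ne0$, so some state $1\in O$ has $W(1)\neq0$.

Each $i\in L$ brings two new parameters, $q_i>0$ controlled at state 0 and $u_i\in(\frac14,1)$ controlled at state $i$. Add $\eta\sum_iq_i(e_i-e_0)$ to row 0 of $P^\circ$. Let row $i$ be

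$$(1-u_i)e_i+\tfrac12u_i(e_0+e_1)+\sigma(e_1-e_0),\qquad|\sigma|<\tfrac18.$$

The features are $f_0$, equal to $\phi$ on $O$ and zero on $L$, and $f_i=e_i+\eta\vartheta e_0$ for $i\in L$. Put $\beta=e_0+\eta b\sum_{i\in L}e_i$. Add $\eta k_1\sum_iq_i$ to the cost at state 0, and let the cost at $i\in L$ be $k_2+k_3u_i$. The constants $\sigma,\vartheta,b,k_1,k_2,k_3$ are chosen below, before $\eta$. The number of controlled parameters is

$$|O|+2(K-1)=n+K-1.$$

*Step 2: the limit $\eta\to0$.* Normalize $d(0)=1$. For $i\in L$ we have $d(i)=\eta d_i$ with $d_i=q_i/u_i$. Write $y(i)=\eta y_i$ and $h=zf_0+\sum_iz_if_i$. Equation (4) at $i$ and equation (5) for $f_i$, divided by $\eta$, become

$$y_i=\kappa\big(q_iy(0)+(1-u_i)y_i\big)+d_iz_i,$$

$$y_i=\gamma\big(q_iy(0)+(1-u_i)y_i\big)+b-\vartheta\omega,$$

where $\omega=(y-\gamma P^\top y-\beta)(0)$.

At $\eta=0$, the remaining equations are those of the model on $O$, and they determine $y|_O$ and $z>0$. The two equations above then determine $y_i$ and $z_i$. The full linear system is thus nonsingular at $\eta=0$. Its coefficients are continuous in $\eta$ and the parameters, so its solution is continuous up to $\eta=0$.

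Let $Y>0$ and $\omega^*$ be the values of $y(0)$ and $\omega$ at $\eta=0$, $p=p^*$. Set $b=1+\vartheta\omega^*$. At $\eta=0$ and $p=p^*$ we then have

$$(1-\gamma+\gamma u_i)y_i=1+\gamma q_iY,\qquad d_iz_i=(1-\lambda)y_i+\lambda.$$

Put $\rho_i=y_i/d_i$. The map $(u_i,q_i)\mapsto(u_i,\rho_i)$ is a diffeomorphism onto its image, and

$$\frac1{d_i}=\xi(u_i,\rho_i),\qquad z_i=(1-\lambda)\rho_i+\lambda\,\xi(u_i,\rho_i), \tag{11}$$

where

$$\xi(u,\rho)=(1-\gamma)\rho+\gamma u(\rho-Y).$$

*Step 3: an exact expression for the objective.* Define $s_y=(P^\top y)|_O-P^{\circ\top}(y|_O)$, and define $s_d$ in the same way from $d$. Directly from the transitions,

$$s_y=\eta\sum_{i\in L}\Big[-q_iy(0)e_0+\tfrac12u_iy_i(e_0+e_1)+\sigma y_i(e_1-e_0)\Big],$$

$$s_d=\eta\sum_{i\in L}\big(\tfrac12q_i+\sigma d_i\big)(e_1-e_0).$$

By (10), $c^\circ=(I-\gamma P^\circ)V+(I-\kappa P^\circ)U$. Pair this identity with $y|_O$. For the first term use (5) with $f_0$, recalling that $V$ is a multiple of $\phi$. For the second use (4). This gives

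$$\sum_{j\in O}y(j)c^\circ(j)=J^\circ(p)+(\gamma V+\kappa U)^\top s_y+\sum_{j\in O}d(j)h(j)U(j).$$

On $O$ we have $h=z\phi+\eta\vartheta(\sum_iz_i)e_0$. Also,

$$\sum_{j\in O}d(j)\phi(j)U(j)=(d|_O)^\top(I-P^\circ)W=W^\top s_d.$$

Including the added costs, we obtain

$$\hat J_c=J^\circ(p)+\eta\sum_{i\in L}Z_i,$$

$$Z_i=\vartheta U(0)z_i+\sigma zW(1)d_i+k_1'q_i+k_2'y_i+k_3'u_iy_i. \tag{12}$$

Here, with $X=\gamma V+\kappa U$,

$$k_1'=(k_1-X(0))y(0)+\tfrac12zW(1),\quad k_2'=k_2+\sigma(X(1)-X(0)),\quad k_3'=k_3+\tfrac12(X(0)+X(1)).$$

Each $Z_i$ is continuous up to $\eta=0$. The values of $k'_1,k'_2,k'_3$ at $\eta=0$, $p=p^*$ can be prescribed freely through $k_1,k_2,k_3$.

*Step 4: choice of the constants.* At $\eta=0$ and $p=p^*$, substitute $q_i=d_iu_i$, $y_i=d_i\rho_i$ and (11) into (12). This gives

$$Z_i=d_i\Big[\vartheta U(0)\,\Gamma(u_i,\rho_i)+\sigma zW(1)+k_1'u_i+k_2'\rho_i+k_3'u_i\rho_i\Big],$$

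where $\Gamma=(1-\lambda)\rho\,\xi+\lambda\xi^2$. Its pure second derivatives are

$$\Gamma_{uu}=2\lambda\gamma^2(\rho-Y)^2,\qquad\Gamma_{\rho\rho}=2(1-\lambda)\xi_\rho+2\lambda\xi_\rho^2,$$

with $\xi_\rho=1-\gamma+\gamma u>0$. Take $\bar u=\frac12$, and take $\bar q>0$ whose corresponding $\bar\rho$ differs from $Y$. Both derivatives are positive at $(\bar u,\bar\rho)$.

Let $\Gamma_1\in\operatorname{span}\{1,u,\rho,u\rho\}$ agree with $\Gamma$ at this point in value, gradient and mixed second derivative. Then $\Gamma-\Gamma_1$ has a strict local minimum there, with value zero.

Choose $\vartheta$ with $\vartheta U(0)>0$. Since $zW(1)\ne0$, we can choose $\sigma$ and then $k_1,k_2,k_3$ so that the bracket equals $\vartheta U(0)(\Gamma-\Gamma_1)$. The required $\sigma$ is proportional to $\vartheta$. Taking $|\vartheta|$ small therefore ensures $|\sigma|<\frac18$ and $b>0$.

*Step 5: the minimizers.* Let $\theta^*$ be the parameter with $p=p^*$ and $(u_i,q_i)=(\bar u,\bar q)$ for all $i$. Let $\Theta$ be a small product of simplices with $\theta^*$ in its interior. The simplex at state 0 has dimension $K$, and the others are intervals. For $\Theta$ small enough, $\theta^*$ is the only minimizer of $\sum_iZ_i|_{\eta=0}$ on the slice $p=p^*$.

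Let $\theta_\eta$ minimize $\hat J_c$. By (12), every limit point of $\theta_\eta$ as $\eta\to0$ minimizes $J^\circ$, and so lies on this slice. The inequalities $\hat J_c(\theta_\eta)\le\hat J_c(\theta^*)$ and $J^\circ\ge J^\circ(p^*)$ also give

$$\sum_iZ_i(\theta_\eta)\le\sum_iZ_i(\theta^*).$$

Hence $\theta_\eta\to\theta^*$. For small $\eta$, all minimizers are interior and $y(0)>0$ throughout $\Theta$. $\square$

The hypotheses of Lemma 2 persist under small changes of $\Phi$, because $\hat J_c$ and $y$ are jointly continuous in $(\Phi,\theta)$ and $\Theta$ is compact. Propositions 1, 3 and 4 therefore prove part 3 of Theorem 2.

### 4.5. Lagrangian duality

**Proof of Theorem 3.** For a table, (2) is the linear program at the end of the proof of Proposition 1, so there is no gap.

Let $K=1$ and $\lambda=0$. The case $\Phi^\top\beta=0$ is trivial. Otherwise $h=z\phi$, where $z=\Phi^\top\beta/M$ has the same sign for all policies. Rescaling $d$ makes $h=h^*$ for every policy. Thus $Q$ parameterizes all SRPs, and linear programming duality applies again.

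For the last assertion, use the model of Proposition 2. Freeze all controlled coordinates at $\tau$, except for one coordinate $t$ belonging to a state in $L$. Let $t$ range over a small interval $[t_-,t_+]$ with $\tau$ in its interior. There is a constant $\Lambda$ such that

$$0<\Psi(t)\le\Lambda|t-\tau|\qquad\text{for }t\ne\tau.$$

By Step 3 of that proof, we can choose the costs so that, uniformly as $\eta\to0$,

$$\hat J_c\to Y\big(\Lambda(\tau-t)-\Psi(t)\big),\qquad\hat J_{g_1}\to Y(t-\tau).$$

Set $\alpha_1=0$. The point $t_-$ is strictly feasible for small $\eta$. The limiting objective is nonnegative for $t\le\tau$, so the lower limit of the optimal values is at least zero.

Now take the convex combination of the limiting pairs (objective, constraint) at $t_-$ and $t_+$ whose second coordinate is zero. Its first coordinate is an average of the two values of $-Y\Psi$, and is negative. Shifting a little weight to $t_-$ makes both coordinates negative. With these weights, both coordinates remain below some $-\delta<0$ for all small $\eta$. For every $\zeta\ge0$, the Lagrangian at one of the two endpoints is then at most $-\delta$. Thus (3) is at most $-\delta$, and the gap is positive for small $\eta$. $\square$

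## 5. Conclusions

We have extended the limited randomization theorem to C-MDPs evaluated by an on-policy linear TD critic. For TD(0), the worst case is known for every feature matrix. For TD($\lambda$), the bound $N+K+n-1$ is sharp for each $K<n$, but we have not determined the exact value for each individual matrix. These results describe the optimization problem that the critic presents to the actor, and do not assert convergence of any particular recursion.

The effect comes from weighting states by the stationary distribution while measuring cost from $\beta$. Suppose instead that TD(0) weights states by the discounted occupation measure $d=(I-\gamma P^\top)^{-1}\beta$, and that $F$ contains the constants. Then $y=d$, $h\equiv1$ solves (4) and (5), so the estimate is exact and the classical bound $N$ returns. It would be of interest to know how the number of randomizations behaves for sampling schemes between these two, and for multi-step critics.
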